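# Selective inference after convex clustering with $\ell_q$ penalization and unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that are valid conditionally on a clustering usually require Gaussian data and a computation of the selection event. We show that neither is needed after convex clustering. For every $\ell_q$ penalty, $1\le q\le\infty$, selecting a cluster confines its centred observations to a convex, permutation-invariant set. From this we obtain a test of the hypothesis that the cluster consists of a single log-concave population. The test has finite-sample conditional level when the noise distribution and covariance are unknown, and for $q<\infty$ the tuning parameter may depend on the data. Its $p$-value decays at the best exponential rate available to a test that is given a fresh sample of the same size. The key result is that the volume of the convex hull of the permutations of any standardized sample equals the reciprocal of its log-concave maximum likelihood, up to a subexponential factor. For Gaussian data with known covariance and $1<q<\infty$, we also obtain exact closed-form tests of differences in mean.

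**Keywords.** Selective inference; convex clustering; log-concavity; permutohedron; Bahadur efficiency.

## 1. Context and objectives

A clustering algorithm returns groups whether or not the population has any. Deciding which groups should be divided is a testing problem whose hypotheses were chosen from the data. The conditional approach requires a test to keep its level given that its hypothesis was selected [11, 17]; see [19] for a review.

Conditional tests of a difference in mean exist for hierarchical clustering [12] and $k$-means [5], for Gaussian data with known covariance. An unknown spherical covariance is handled in [26], and an arbitrary unknown covariance in [4]. These last two works test whether all observations in the union of two clusters have the same mean. All four rely on Gaussian pivots, and must compute or sample from the selection event. Multimodality tests are proposed in [13], without a selective guarantee. Finite-sample tests of log-concavity are available [9], but for independent observations that have not been selected.

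Our starting point is the work of Bachoc, Maugis-Rabusseau and Neuvial [1] on convex clustering [14]. For a matrix $Y$ with rows $Y_1,\dots,Y_n\in\mathbb R^p$ and $\lambda>0$, this method computes

$$
\widehat B_\lambda(Y)=\operatorname*{argmin}_{B\in\mathbb R^{n\times p}}\ \tfrac12\|B-Y\|_F^2+\lambda\,\Omega(B),\qquad \Omega(B)=\sum_{i<j}\|B_i-B_j\|_q. \tag{1}
$$

Two indices belong to the same cluster when their fitted rows are equal. The tests of [1] assume $q=1$, a fixed $\lambda$, and Gaussian data with known covariance. They also condition on the order of each column. That paper asks whether the selection event is tractable for other $q$, whether $\lambda$ can depend on the data, and under which assumptions the covariance can be unknown.

We address the three questions together. We assume only that the rows are independent, with unknown densities $f_1,\dots,f_n$. Each selected cluster $C$ comes with a convex region $\mathcal W\subset\mathbb R^p$, which contains its observations and no others. We test

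$$
\mathcal H_C:\quad\text{the densities }f_i,\ i\in C,\text{ agree a.e. on }\mathcal W\text{ with one log-concave function.} \tag{2}
$$

**Example 1.1.** If $Y_i\sim\mathcal N(u_i,\Delta)$ with $\Delta$ unknown, rejecting $\mathcal H_C$ shows that the means $u_i$, $i\in C$, are not all equal. When $C$ is formed by merging two clusters, this is the conclusion sought in [4, 26]. The conclusion remains valid for any log-concave noise. If instead the rows share a density $f$, rejection shows that $f$ is not log-concave on $\mathcal W$.

Selection makes the observations in $C$ dependent. However, we show that under $\mathcal H_C$ their joint law remains exchangeable and log-concave. We construct a test that is valid for every such law (Theorem 3.1). We then prove that the maximum likelihood over this much larger model is, at the exponential scale, that of the independent model (Theorem 3.3). Consequently, **conditioning on the selection costs nothing in the exponential rate of the $p$-value** (Theorem 3.5).

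Section 2 describes the selection event. Section 3 contains the test and the main results. Section 4 treats differences in mean in the Gaussian model, and Section 5 discusses scope and limitations. The proofs are in Appendices A to D.

## 2. The selection event

### 2.1. Setting and notation

Write $[n]=\{1,\dots,n\}$, let $q^*$ be the conjugate exponent of $q$, and let $|x|$ be the Euclidean norm of a vector $x$. For $C\subset[n]$, let $Y^C$ be obtained from $Y$ by replacing each row in $C$ by their average $\bar Y_C$. The residual $R=Y-Y^C$ belongs to the space $\mathbb V_C$ of matrices whose rows vanish outside $C$ and sum to zero. A *node* is a set that is a cluster for some $\lambda>0$.

**Definition 2.1.** Let $|C|\ge2$. An event is a *convex selection event* for $C$ if it has the form $\{R\in\mathcal S(Y^C)\}$, where each section $\mathcal S(y)\subset\mathbb V_C$ is convex, possibly empty, and invariant under permutations of the rows in $C$. Its *region* is the convex set

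$$
\mathcal W=\{\bar Y_C+R'_i:\ R'\in\mathcal S(Y^C)\},
$$

which does not depend on the choice of $i\in C$.

The region, and hence the hypothesis (2), is fixed once $Y^C$ is given.

### 2.2. Convex characterization of convex clustering

For $q<\infty$, clusters only merge as $\lambda$ increases (Lemma A.1), so the nodes form a tree. A *top-down rule* examines the distinct clusterings in order of decreasing $\lambda$. It decides when to stop using only the clusterings seen so far and their cluster averages. An example is to stop as soon as there are at least $K$ clusters.

**Theorem 2.2.** *Let $\mathcal C$ be a partition of $[n]$, and let $C\in\mathcal C$ with $|C|\ge2$. The following are convex selection events for $C$:*

*(a) for $1\le q\le\infty$ and fixed $\lambda$, the event that $C$ is a cluster, and the event that the clustering is $\mathcal C$;*

*(b) for $1\le q<\infty$, the event that $C$ is a node;*

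*(c) for $1\le q<\infty$, the event that a given top-down rule returns $\mathcal C$.*

*On each of these events, $C=\{i:Y_i\in\mathcal W\}$. In case (a), the sections are polytopes when $q\in\{1,\infty\}$.*

For $1<q<\infty$ the sections are explicit. Define the *height* of $S\subset[n]$ by

$$
h(S)=\min\Big\{\max_{i,j\in S}\|z_{ij}\|_{q^*}:\ z_{ij}=-z_{ji},\ \ Y_i-\bar Y_S=\sum_{j\in S}z_{ij}\ \text{ for } i\in S\Big\}. \tag{3}
$$

This is a norm of the residual $Y-Y^S$, and we also write $h$ for that norm on $\mathbb V_S$. Its unit ball has support function $b\mapsto\sum_{i<j\in S}\|b_i-b_j\|_q$. Hence, for $|S|\geq 2$,

$$
h(S)=\max_{b\text{ nonconstant}}\ \frac{\sum_{i\in S}b_i\cdot(Y_i-\bar Y_S)}{\sum_{i<j\in S}\|b_i-b_j\|_q}. \tag{4}
$$

Let $\ell(C)$ be the smallest height of a strict superset of $C$, computed from $Y^C$. Set $\ell([n])=\infty$.

**Proposition 2.3.** *Let $1<q<\infty$. Then $C$ is a cluster at $\lambda$ if and only if*

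$$
h(C)\le\lambda<\ell(C). \tag{5}
$$

The first inequality involves only $R$, and the second only $Y^C$. The region in case (a) is therefore the $\ell_{q^*}$ ball with centre $\bar Y_C$ and radius $\lambda(|C|-1)$. For $p\ge2$ this ball is not polyhedral, so the selection event is not a finite union of polyhedra. In case (b), the region is the open ball of radius $\ell(C)(|C|-1)$.

The deterministic content of Proposition 2.3 is essentially known. For $q=2$ it follows from [6, 15] and the local-global characterization of Dunlap and Mourrat [8], and the enclosing balls appear in [20]. We give the short proofs in the form needed for conditioning.

### 2.3. Regularization path

The heights can be found without a grid of values of $\lambda$. Start with $S=[n]$. If $h(S)>0$, take any maximizer $b$ in (4), split $S$ into the level sets of $b$, and repeat on each part. For $p=1$, this is essentially the splitting procedure of [22].

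**Proposition 2.4.** *Let $1<q<\infty$. This procedure solves at most $n-1$ convex programs. For every $\lambda>0$, the clusters are the maximal generated sets of height at most $\lambda$.*

## 3. The log-concave case

### 3.1. Test procedure and its guarantees

#### 3.1.1. Construction of the test procedure

For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, let

$$
\Pi(x)=\operatorname{conv}\{(x_{\sigma(1)},\dots,x_{\sigma(N)}):\ \sigma\text{ a permutation of }[N]\}.
$$

For $d=1$ this is a permutohedron. All points of $\Pi(x)$ have the same sum of entries, so they are determined by their first $N-1$ entries. Let $V(x)$ be the Lebesgue volume of $\Pi(x)$ in these $d(N-1)$ coordinates.

Consider a selected cluster $C$ of size $N\ge2$. Choose a surjective linear map $A:\mathbb R^p\to\mathbb R^d$ and a probability density $G$ on $(\mathbb R^d)^{N-1}$. Both may depend on $Y^C$. For example, $A$ may be the identity or may extract one variable. Let $X_1,\dots,X_N$ be the vectors $AY_i$, $i\in C$, listed by increasing index. Define

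$$
E_C=G(X_1,\dots,X_{N-1})\,V(X),\qquad \operatorname{pval}_C=\min(1,1/E_C). \tag{6}
$$

This is a likelihood ratio of the kind used in universal inference [9, 25]. Indeed, when $V(x)>0$, the largest value that an exchangeable log-concave density on this affine space can take at $x$ is $1/V(x)$. The statistic does not involve $q$, $\lambda$ or the selection event.

For the power analysis we use a standard mixture of histograms. Let $\rho(x)\propto e^{-|x|}$ be a probability density on $\mathbb R^d$. Let $\mathcal A_k$ be the partition consisting of the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$, together with the complement of their union. Write $J_k$ for its number of cells. With $M=N-1$, and $M_a$ the number of $x_1,\dots,x_M$ in the cell $a$, set

$$
G(x_1,\dots,x_M)=\Big(\prod_{i=1}^M\rho(x_i)\Big)\sum_{k\ge1}2^{-k}\frac{(J_k-1)!}{(M+J_k-1)!}\prod_{a\in\mathcal A_k}\frac{M_a!}{\rho(a)^{M_a}}, \tag{7}
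$$

where $\rho(a)=\int_a\rho$. The $k$th term corresponds to a uniform prior on the cell probabilities.

#### 3.1.2. Conditional level

**Theorem 3.1.** *Let $\mathcal E$ be a convex selection event for $C$. For almost every $y$ such that $\mathcal H_C$ holds and $\mathbb P(\mathcal E\mid Y^C=y)>0$,*

$$
\mathbb E[E_C\mid\mathcal E,\ Y^C=y]\le1,\qquad \mathbb P(\operatorname{pval}_C\le\alpha\mid\mathcal E,\ Y^C=y)\le\alpha\quad\text{for all }\alpha\in(0,1).
$$

This applies to all the events in Theorem 2.2, however small their probability. There is no restriction on $n$ or $p$.

#### 3.1.3. Unconditional level

In practice $\lambda$ may be chosen by cross-validation or by inspecting the data. The next result covers any such choice.

**Proposition 3.2.** *Let $1\le q<\infty$, and give each node its region from Theorem 2.2(b). Reject $\mathcal H_C$ at every node with $|C|\ge2$ and $E_C\ge(n-1)/\alpha$. The probability of at least one false rejection is at most $\alpha$.*

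### 3.2. Volume and maximum likelihood

The test can have power only if $V$ is large enough. We compare it with the log-concave likelihood for independent observations. For a law $P$ on $\mathbb R^d$, put

$$
H(P)=\inf_g\Big(-\int\log g\,dP\Big),\qquad D(P)=\inf_g\mathrm{KL}(P\,\|\,g),
$$

where $g$ ranges over log-concave probability densities. Write $H(x)$ when $P$ is the empirical law of $x$. Thus $e^{-NH(x)}=\sup_g\prod_i g(x_i)$.

**Theorem 3.3.** *For every $d$ there is a constant $c_d$ such that, for all $N\ge3$ and all $x_1,\dots,x_N$ affinely spanning $\mathbb R^d$,*

$$
-c_d\,N^{d/(d+1)}\log N\ \le\ \log V(x)-(N-1)H(x)\ \le\ c_d. \tag{8}
$$

The bounds are deterministic and uniform in $x$. They depend on $d$ and not on the dimension $p$ in which the clustering was performed. The principle of estimating a volume by a maximal entropy appears in [3]. Our proof uses the fact, from [7], that the log-concave maximum likelihood estimator lies below the sample in the convex order.

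**Example 3.4.** Let $d=1$ and let $x$ be equally spaced, with extremes $0$ and $1$. Then $V(x)=N^{N-2}/(N-1)^{N-1}$, which has order $1/N$. If half the entries are $0$ and half are $1$, then $\Pi(x)$ is a hypersimplex, with volume of order $N^{-1/2}$; see [21] for these volumes. In both cases $H(x)=0$. Near the second configuration a histogram likelihood is exponentially large, and the test rejects.

Membership in $\Pi(x)$ is a linear feasibility problem, so $V(x)$ can be approximated in randomized polynomial time [10]. The level is preserved if $V$ is replaced by a lower bound, or by a nonnegative Monte Carlo estimate with expectation at most $V$. Inequality (12) below gives an explicit lower bound that also satisfies (8).

### 3.3. Power

Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 3.5.** *Fix $A$ and take $G$ from (7).*

*(i) Consider data sets of increasing size $n$ whose empirical laws converge in $W_1$ to a law $\mu$. Assume that $\mu$ has a density and that its image under $A$ has a bounded density. Let $C_n$ be selected in any of the ways in Theorem 2.2, with region $\mathcal W_n$ and $\liminf|C_n|/n>0$. Let $P_n$ be the image of $\mu(\cdot\mid\mathcal W_n)$ under $A$. Then*

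$$
\operatorname{pval}_{C_n}\le\exp\big\{-|C_n|\,\big(D(P_n)-o(1)\big)\big\}.
$$

*(ii) Let $\pi_N$ be any $p$-value that is valid for $N$ independent observations from every log-concave density on $\mathbb R^d$. For independent observations from $P$, almost surely,*

$$
\limsup_N\ -N^{-1}\log\pi_N\le D(P).
$$

Part (ii) is the classical Bahadur bound [2]. It shows that the exponent in (i) could not be improved by fixing the region and drawing a fresh sample of size $|C_n|$ from $P_n$.

Part (i) is deterministic, so it holds uniformly over all nodes containing at least a fixed fraction of the data. Its convergence assumption holds almost surely for independent, identically distributed rows with finite first moment. It also holds for finitely many such groups with converging proportions. For the laws considered here, $D(P)=0$ only if $P$ is log-concave. The factor $n-1$ in Proposition 3.2 does not change the exponent.

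## 4. The Gaussian case

We now consider equality of cluster averages, as in [1, 12]. Let $1<q<\infty$, and let $Y_i\sim\mathcal N(u_i,\Delta)$ be independent, with $\Delta$ known and invertible.

Let $\mathcal E$ be the event that $C$ is a node whose children in the tree are $C_1,\dots,C_r$, with $r\geq 2$. We test $\bar u_{C_1}=\dots=\bar u_{C_r}$. The means within each child are otherwise unrestricted. Put

$$
T^2=\sum_{k=1}^r|C_k|(\bar Y_{C_k}-\bar Y_C)^\top\Delta^{-1}(\bar Y_{C_k}-\bar Y_C),\qquad T^-=T\,\frac{\max_k h(C_k)}{h(C)},\qquad T^+=T\,\frac{\ell(C)}{h(C)}.
$$

On $\mathcal E$, the number $\ell(C)$ is the height of the parent of $C$, or $\infty$ at the root. The truncation is thus read from three heights in the dendrogram. Let $F$ be the distribution function of $\chi_{p(r-1)}$.

**Proposition 4.1.** *Under the null hypothesis, conditionally on $\mathcal E$ when this event has positive probability,*

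$$
\frac{F(T^+)-F(T)}{F(T^+)-F(T^-)} \tag{9}
$$

*is uniform on $[0,1]$. If we reject at every node where (9) is at most $\alpha\binom n2^{-1}\sum_{k<l}|C_k||C_l|$, the probability of at least one false rejection is at most $\alpha$.*

The truncated $\chi$ argument follows [12]. For a split with two children of size proportional to $n$, validity over all $\lambda$ costs only a constant factor in the level.

**Remark 4.2.** If all means in $C$ are equal, then $R$ is centred Gaussian and independent of $Y^C$. By (5), the sections in Theorem 2.2 are symmetric and convex. The Gaussian correlation inequality [24] states that two such sets are nonnegatively correlated under a centred Gaussian law. Hence every test with a symmetric convex acceptance region in $R$, including the usual $\chi^2$ test of homogeneity, keeps its level given those events *without any correction*.

## 5. Discussion

### 5.1. Overview of the contributions

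The three questions from [1] receive the following answers for independent rows.

(a) For $1<q<\infty$ and $p\geq2$, the selection event of a cluster is not polyhedral. Given $Y^C$, however, it is a single norm constraint, and this suffices for finite-sample inference.

(b) For $q<\infty$, the tuning parameter can be chosen by a top-down rule with a conditional guarantee, or arbitrarily with a simultaneous guarantee.

(c) For testing homogeneity, log-concavity can replace both Gaussianity and knowledge of the covariance. The resulting test attains the optimal exponent for this hypothesis.

### 5.2. On conditioning by the parent

To decide whether a node should be split, Section 3 conditions on that node and not on its children. This is enough to fix the hypothesis (2). A rejection shows that the node is heterogeneous, but it does not certify a difference in a particular variable, even when $A$ extracts that variable. Section 4 does condition on the children, and uses the Gaussian model to do so.

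### 5.3. Remaining questions

Our arguments use convexity and permutation invariance of $\Omega$. They do not cover $q<1$ or unequal fusion weights. Dependence between rows is allowed in Theorem 3.1 only when the conditional law of $R$ remains exchangeable and log-concave.

The test (6) is conservative, and its optimality concerns the leading exponent. We do not claim that the error term in (8) is sharp. Power against local alternatives and numerical performance on small clusters remain to be studied.

## Appendix A. Technical lemmas and their proofs

The optimality conditions for (1) are

$$
Y_i-B_i=\lambda\sum_jz_{ij},\qquad z_{ij}=-z_{ji}\in\partial\|\cdot\|_q(B_i-B_j). \tag{10}
$$

By uniqueness, permuting the rows of $Y$ permutes those of $\widehat B_\lambda(Y)$.

**Lemma A.1.** *Suppose $1<q<\infty$ or $p=1$. If $h(S)\le\lambda$, then $\widehat B_\lambda(Y)=\widehat B_\lambda(Y^S)$. The clusters at $\lambda$ are the maximal sets of height at most $\lambda$. Consequently, for all $p$ and $1\le q<\infty$, clusters only merge as $\lambda$ increases.*

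*Proof.* The matrix $B=\widehat B_\lambda(Y^S)$ is constant on $S$ by symmetry. Average its multipliers in (10) over the permutations of $S$. The result is a valid set of multipliers that vanishes on $S\times S$. If $h(S)\le\lambda$, replace these zeros by a minimizer of (3) divided by $\lambda$. This verifies (10) for $Y$ and $B$. In particular, $S$ lies in one cluster.

Conversely, let $C$ be a cluster. The norm is differentiable away from zero, so for $j\notin C$ the multiplier $z_{ij}$ is the same for all $i\in C$. Subtracting from (10) its average over $C$ gives $Y_i-\bar Y_C=\lambda\sum_{j\in C}z_{ij}$. Thus $h(C)\le\lambda$. This proves the characterization and the nesting. For $q=1$, apply it to each column. ∎

**Lemma A.2.** *Let $x,y\in(\mathbb R^d)^N$. If $\sum_i\phi(y_i)\le\sum_i\phi(x_i)$ for every convex Lipschitz function $\phi$, then $y\in\Pi(x)$.*

*Proof.* This is a classical fact of multivariate majorization [18]. If $y\notin\Pi(x)$, there is $b$ such that

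$$
\sum_i b_i\cdot y_i>\max_\sigma\sum_i b_i\cdot x_{\sigma(i)}.
$$

By duality for the assignment problem, the right side equals $\sum_i s_i+\sum_jt_j$ for some numbers satisfying $s_i+t_j\ge b_i\cdot x_j$. The function $\phi(z)=\max_i(b_i\cdot z-s_i)$ then satisfies

$$
\sum_j\phi(x_j)\le\sum_jt_j<\sum_i(b_i\cdot y_i-s_i)\le\sum_i\phi(y_i),
$$

a contradiction. ∎

**Lemma A.3.** *Let $Z$ be an integrable centred random vector, and put $\kappa=\frac12\min_{|\theta|=1}\mathbb E(\theta\cdot Z)_+$. If $U$ is centred and $|U|\le\kappa$, then $\mathbb E\phi(U)\le\mathbb E\phi(Z)$ for every convex Lipschitz $\phi$.*

*Proof.* After subtracting an affine function, we may assume $\phi\ge\phi(0)=0$. Let $|u|\le\kappa$ and $s\in\partial\phi(u)$. Then $\phi(u)\le s\cdot u\le\kappa|s|$. Also,

$$
\phi(Z)\ge\big(s\cdot(Z-u)\big)_+\ge(s\cdot Z)_+-\kappa|s|.
$$

Hence $\mathbb E\phi(Z)\ge\kappa|s|\ge\phi(u)$. ∎

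We also use the following published results.

**(F1)** [7] If $P$ has a finite first moment and is not supported by a hyperplane, then $H(P)$ is finite and is attained by a log-concave density $\hat f$. For convex $\phi$, one has $\int\phi\hat f\le\int\phi\,dP$. Moreover, $H$ is continuous at $P$ for $W_1$.

**(F2)** [16] There are $a_d,b_d>0$ such that every log-concave density on $\mathbb R^d$ with mean zero and identity covariance is bounded by $e^{a_d-b_d|x|}$.

**(F3)** [23] If $\mu_n\to\mu$ weakly and $\mu$ has a density, then $\mu_n(W)-\mu(W)\to0$ uniformly over measurable convex sets $W$.

## Appendix B. Proofs for Section 2

*Proof of Theorem 2.2.* Fix a value $y$ of $Y^C$. For $\lambda>0$, put $B=\widehat B_\lambda(y)$ and

$$
\mathcal S_\lambda=\{R\in\mathbb V_C:\widehat B_\lambda(y+R)=B\}=\mathbb V_C\cap\big(B-y+\lambda\,\partial\Omega(B)\big).
$$

This set is compact and convex. It is a polytope when $q\in\{1,\infty\}$.

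We claim that $R\in\mathcal S_\lambda$ if and only if $\widehat B_\lambda(y+R)$ is constant on $C$. One implication holds because $B$ is constant on $C$. For the other, suppose that $B'=\widehat B_\lambda(y+R)$ is constant on $C$. Every matrix obtained from $y+R$ by permuting the rows in $C$ then has solution $B'$. The set of matrices with solution $B'$ is the convex set $B'+\lambda\partial\Omega(B')$, so it contains their average $y$. Hence $B'=B$, which proves the claim.

It follows that $\mathcal S_\lambda$ is permutation invariant. For $q<\infty$, it also increases with $\lambda$, by Lemma A.1. The section of each event in the theorem is $\bigcup_{\lambda\in\Lambda}\mathcal S_\lambda$, for the following set $\Lambda$, which depends only on $y$.

- In (a), $\Lambda=\{\lambda\}$ if the event holds for $y$. Otherwise $\Lambda$ is empty.
- In (b), $\Lambda$ consists of the values at which $C$ is a cluster of $y$.
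- In (c), $\Lambda$ consists of the values at which $y$ has clustering $\mathcal C$, provided that the rule returns $\mathcal C$ for $y$. Otherwise $\Lambda$ is empty.

To justify (c), note that if $R\in\mathcal S_\lambda$, then $y$ and $y+R$ have the same clusterings and cluster averages at all levels $t\ge\lambda$. In every case the section is a nested union of convex invariant sets, so it is convex and invariant.

Finally, fix $\lambda\in\Lambda$ and put $\varphi(b)=\sum_j\|b-B_j\|_q$. By (10), for every $R\in\mathcal S_\lambda$ the proximal map of $\lambda\varphi$ sends row $i$ of $y+R$ to $B_i$. This map does not depend on $R$. Since $B_j\ne B_i$ for $i\in C$ and $j\notin C$, no row $y_j$ with $j\notin C$ belongs to $\mathcal W$. ∎

*Proof of Proposition 2.3.* By Lemma A.1, the condition $h(C)\le\lambda$ is necessary. Under this condition, $Y$ and $Y^C$ have the same clustering. By the same lemma, $C$ is a cluster of $Y^C$ exactly when $\lambda<\ell(C)$. ∎

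*Proof of Proposition 2.4.* Each split increases the number of parts, so there are at most $n-1$ splits.

Suppose that $S$ is split using $b$, and that $S'\subset S$ meets two parts. We show that $h(S')\ge h(S)$. Write $Y_i-\bar Y_S=h(S)\sum_{k\in S}z_{ik}$, with $z$ antisymmetric and $\|z_{ik}\|_{q^*}\le1$. Optimality of $b$ forces $z_{ik}\in\partial\|\cdot\|_q(b_i-b_k)$. Monotonicity of the subdifferential gives $(b_i-b_j)\cdot(z_{ik}-z_{jk})\ge0$. Hence, for $i,j\in S'$,

$$
(b_i-b_j)\cdot(Y_i-Y_j)\ge h(S)\sum_{k\in S'}(b_i-b_j)\cdot(z_{ik}-z_{jk}).
$$

Summing over $i<j$ in $S'$ and dividing by $|S'|$ yields

$$
\sum_{i\in S'}b_i\cdot(Y_i-\bar Y_{S'})\ge h(S)\sum_{i<j\in S'}\|b_i-b_j\|_q.
$$

By (4), $h(S')\ge h(S)$.

Now let $C$ be a cluster at $\lambda$, and let $S$ be the smallest generated set containing it. Either $h(S)=0$ or $C$ meets two parts of $S$. In both cases $h(S)\le h(C)\le\lambda$, so $S=C$ by maximality. Every cluster is therefore generated, and Lemma A.1 concludes the proof. ∎

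## Appendix C. Proofs for Section 3

*Proof of Theorem 3.1.* Given $Y^C=y$ and $\mathcal E$, the density of $R$ on $\mathbb V_C$ is proportional to

$$
\mathbf 1_{\mathcal S(y)}(R)\prod_{i\in C}f_i(\bar Y_C+R_i).
$$

On $\mathcal S(y)$, all the arguments lie in $\mathcal W$. Under $\mathcal H_C$, this density therefore agrees a.e. with a log-concave, permutation-invariant function.

Linear images preserve log-concavity. Thus $X$ has a log-concave density $g$ on the affine space where $\sum_iX_i=NA\bar Y_C$, which we parametrize by the first $N-1$ entries. Take its upper semicontinuous version. Permutations preserve volume on this space, so $g$ is permutation invariant.

It follows that $g\ge g(x)$ on $\Pi(x)$, and hence $g(x)V(x)\le1$. Therefore

$$
\mathbb E[E_C\mid\mathcal E,\ Y^C=y]=\int G\,V\,g\le\int G=1.
$$

Markov's inequality gives the second assertion. ∎

*Proof of Proposition 3.2.* By Theorem 3.1, a fixed set $C$ is falsely rejected with probability at most $\mathbb P(C\text{ is a node})\,\alpha/(n-1)$. Sum over $C$, and use the fact that there are at most $n-1$ nodes of size at least two. ∎

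*Proof of Theorem 3.3.* Throughout, $c$ denotes positive constants that depend only on $d$.

**Normalization.** Let $\hat f$ be the maximum likelihood estimator from (F1), let $Z\sim\hat f$, and write $H=H(x)$. The likelihood of $\hat f^t/\int\hat f^t$ is maximal at $t=1$. Differentiating there gives

$$
H=-\int\hat f\log\hat f.
$$

The quantity $\log V-(N-1)H$ is affine invariant, so we may assume that $Z$ has mean zero and identity covariance. Then $\sum_ix_i=0$ by (F1). By (F2) and the Gaussian bound on entropy, $|H|\le c$.

For a unit vector $\theta$, Hölder's inequality gives $\mathbb E|\theta\cdot Z|\ge(\mathbb E(\theta\cdot Z)^4)^{-1/2}$. By (F2), the constant of Lemma A.3 therefore satisfies $\kappa\ge1/c$.

**Upper bound.** For $y\in\Pi(x)$, log-concavity gives $\prod_{i\le N}\hat f(y_i)\ge e^{-NH}$. Hence $\prod_{i<N}\hat f(y_i)\ge e^{-NH-a_d}$. Integrating over the first $N-1$ entries yields $V(x)\le e^{NH+a_d}$.

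**A point of $\Pi(x)$ that discretizes $\hat f$.** Partition $\mathbb R^d$ into half-open cubes of side

$$
\eta=N^{-1/(d+1)}\log N.
$$

Let $Q_1,\dots,Q_J$ be the cubes meeting the ball of radius $c\log N$ about zero, and let $O$ be the complement of their union. Then $J\le cN^{d/(d+1)}$. By (F2) and the inequality $-t\log t\le2\sqrt t$, we can choose the radius so that

$$
\tau:=\mathbb P(Z\in O)\le\frac1N,\qquad -\int_O\hat f\log\hat f\le\frac1N. \tag{11}
$$

Put $w_j=\mathbb P(Z\in Q_j)$ and $N_j=\lfloor Nw_j\rfloor$. The remainder $N_0=N-\sum_{j\geq1}N_j$ is at most $J+1$.

Define a random label $I$ as follows. When $Z\in Q_j$, set $I=j$ with probability $N_j/(Nw_j)$. In all other cases set $I=0$. Thus $\mathbb P(I=j)=N_j/N$ for $0\le j\le J$.

Let $m\in(\mathbb R^d)^N$ contain $N_j$ copies of $\mathbb E[Z\mid I=j]$ for each $j$ with $N_j>0$. For $j\ge1$, this conditional mean lies in $Q_j$. The entries of $m$ sum to zero. For convex Lipschitz $\phi$, Jensen's inequality and (F1) give

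$$
\frac1N\sum_i\phi(m_i)\le\mathbb E\phi(Z)\le\frac1N\sum_i\phi(x_i).
$$

By Lemma A.2, $m\in\Pi(x)$.

**Thickening this point.** For each grid cube $Q$, let $M_Q$ be the number of entries of $m$ in $Q$. Let $\mathcal T\subset(\mathbb R^d)^N$ consist of all lists with these same counts. Then

$$
\operatorname{vol}(\mathcal T)=\eta^{dN}\frac{N!}{\prod_QM_Q!}.
$$

After reordering, any $y\in\mathcal T$ can be written as $m+e$, with all $e_i\in[-\eta,\eta]^d$. Its average $\bar y=\bar e$ lies in the same cube.

Put $\varepsilon=2\eta\sqrt d/\kappa$. The vectors $(e_i-\bar e)/\varepsilon$ sum to zero and have norm at most $\kappa$. By Lemma A.3, (F1) and Lemma A.2, they form a point of $\Pi(x)$. By convexity,

$$
\frac{y-\bar y}{1+\varepsilon}=\frac1{1+\varepsilon}\,m+\frac{\varepsilon}{1+\varepsilon}\,\frac{e-\bar e}{\varepsilon}\ \in\ \Pi(x).
$$

Since $\Pi(x)$ is permutation invariant, this holds for every $y\in\mathcal T$ without reordering. The linear map $y\mapsto((y_i-\bar y)_{i<N},\bar y)$ has Jacobian $N^{-d}$. Comparing volumes gives

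$$
V(x)\ \ge\ \frac{\eta^{dN}}{(2N\eta)^d\,(1+\varepsilon)^{d(N-1)}}\ \frac{N!}{\prod_QM_Q!}. \tag{12}
$$

**Counting.** We have $\prod_QM_Q!\le N^{N_0}\prod_{j\ge1}N_j!$. Use $N!\ge(N/\mathrm e)^N$ and $k!\le \mathrm eN(k/\mathrm e)^k$ for $0\le k\le N$. This gives

$$
\log\frac{N!}{\prod_QM_Q!}\ge\sum_{j=1}^JN_j\log\frac N{N_j}-N_0-J\log(\mathrm eN).
$$

For each $j\geq1$,

$$
N_j\log(N/N_j)\ge Nw_j\log(1/w_j)-\log N.
$$

When $w_j\ge1/N$, this follows from $Nw_j-1\le N_j\le Nw_j$. When $w_j<1/N$, it follows because $t\log(1/t)$ increases on $(0,1/3]$.

Jensen's inequality on each cube gives $w_j\log(\eta^d/w_j)\ge-\int_{Q_j}\hat f\log\hat f$. Using (11) and $\eta\ge1/N$, we obtain

$$
\log\operatorname{vol}(\mathcal T)\ \ge\ N\sum_{j=1}^Jw_j\log\frac{\eta^d}{w_j}+dN\tau\log\eta-cJ\log N\ \ge\ NH-cJ\log N.
$$

Substitution in (12) gives $\log V(x)\ge NH-c(J\log N+N\eta)$. Both $J\log N$ and $N\eta$ are at most $cN^{d/(d+1)}\log N$. Since $|H|\le c$, this proves (8). ∎

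*Proof of Theorem 3.5.* For (i), it suffices to show that every subsequence has a further subsequence along which the bound holds. Let $\mu_n$ be the empirical law of the rows, and put $N=|C_n|$.

**The selected sample.** By Theorem 2.2, $\mu_n(\mathcal W_n)=N/n$. By (F3), $\mu(\mathcal W_n)$ is eventually bounded away from zero. Blaschke's selection theorem on each bounded ball, followed by a diagonal argument, gives a subsequence along which $\mathbf 1_{\mathcal W_n}\to\mathbf 1_W$ in $L^1(\mu)$, for some set $W$ with $\mu(W)>0$. Let $P$ be the image of $\mu(\cdot\mid W)$ under $A$, and let $g$ be its density.

Apply (F3) to the intersections of $\mathcal W_n$ with boxes. It shows that $\mu_n(\cdot\mid\mathcal W_n)$ converges weakly to $\mu(\cdot\mid W)$. These measures are bounded by a constant times $\mu_n$, so their first moments are uniformly integrable. The empirical law of $X_1,\dots,X_N$ therefore converges to $P$ in $W_1$. In particular, these points eventually span $\mathbb R^d$ affinely. Theorem 3.3 and (F1) yield

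$$
N^{-1}\log V(X)\longrightarrow H(P). \tag{13}
$$

**The numerator.** Keep only the $k$th term in (7). The cell boundaries are $P$-null, and $\log\rho$ is Lipschitz and bounded above. Stirling's formula gives

$$
\liminf N^{-1}\log G(X_1,\dots,X_{N-1})\ge\int\log\rho\,dP+\sum_{a\in\mathcal A_k}P(a)\log\frac{P(a)}{\rho(a)}.
$$

The partitions increase and generate the Borel sets, so the sum increases to $\mathrm{KL}(P\|\rho)$. The lower limit is thus at least $\int g\log g$. Together with (13), this gives

$$
\liminf N^{-1}\log E_{C_n}\ge H(P)+\int g\log g=D(P).
$$

**The exponent.** It remains to check that $D(P_n)\to D(P)$. We have $P_n\to P$ in $W_1$, so $H(P_n)\to H(P)$. The densities $g_n$ of $P_n$ converge to $g$ in $L^1$, and a.e. along a further subsequence. They are bounded by a fixed multiple of a bounded density with finite first moment. Since

$$
|t\log t|\le t(|x|+\log_+t)+e^{-|x|}\qquad(t\geq0,\ x\in\mathbb R^d),
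$$

dominated convergence gives $\int g_n\log g_n\to\int g\log g$. This proves (i).

**Proof of (ii).** Let $g_0$ be a log-concave density with $K=\mathrm{KL}(P\|g_0)<\infty$. Let $L_N$ be the likelihood ratio of $P^{\otimes N}$ to $g_0^{\otimes N}$. For $\delta>0$, validity under $g_0$ implies

$$
P^{\otimes N}\big(\pi_N\le e^{-N(K+2\delta)},\ L_N\le e^{N(K+\delta)}\big)\le e^{-N\delta}.
$$

The Borel–Cantelli lemma and the strong law for $\log L_N$ give $\limsup-N^{-1}\log\pi_N\le K+2\delta$ almost surely. Let $\delta\downarrow0$ and $K\downarrow D(P)$ along sequences. ∎

## Appendix D. Proof for Section 4

*Proof of Proposition 4.1.* Define $U\in\mathbb V_C$ by $U_i=\bar Y_{C_k}-\bar Y_C$ for $i\in C_k$. Let $Y'=Y^C+U$, which is $Y$ with each $C_k$ replaced by its average. Put $a=\max_kh(C_k)$. Both $a$ and $\ell(C)$ are functions of $Y-U$.

The event $\mathcal E$ says that, for some $t>0$, the set $C$ is a cluster at $t$ and $C_1,\dots,C_r$ are clusters just below $t$. This forces $a<t=h(C)$. By Lemma A.1, the solutions for $Y$ and $Y'$ coincide for all $\lambda\ge a$. Thus $\mathcal E$ holds for $Y$ if and only if it holds for $Y'$ and $a<h(U)$. In that case $h(C)=h(U)$.

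By Lemma A.1 and (5), $\mathcal E$ holds for $Y'$ exactly when two conditions are met. First, $0<h(U)<\ell(C)$. Second, every subset of $C$ meeting two of the sets $C_k$ has height at least $h(U)$ in $Y'$. The second condition depends only on the direction of $U$. Consequently, for a fixed cone $\mathcal D$,

$$
\mathcal E=\{U/T\in\mathcal D,\quad a<T\,h(U/T)<\ell(C)\}.
$$

Under the null hypothesis, $T\sim\chi_{p(r-1)}$ is independent of $(U/T,\,Y-U)$. Given these variables and $\mathcal E$, its law is therefore truncated to $(T^-,T^+)$. This proves that (9) is uniform.

Each pair of indices is separated into different children by at most one node. The weights $\binom n2^{-1}\sum_{k<l}|C_k||C_l|$ therefore sum to at most one over any tree. Summing the bounds on false rejection over all fixed choices of $(C,\{C_1,\dots,C_r\})$ proves the last assertion. ∎
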